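\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}

\title{Totally positive tables are nearly RC association models:\\ sharp rates and the role of the scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Row-column (RC) association models with monotone scores imply positive association. This paper proves an approximate converse. We consider strictly positive two-way tables whose local log-odds ratios are all non negative, with no restriction on size, margins or strength of association. They are approximated by RC($K$) models based on local logits and on the Cressie--Read scale with parameter $\lambda$. For each $\lambda\le0$ and $K\ge2$, the worst-case Kullback--Leibler lack of fit has exact order $K^{-3}$, with constants depending only on $\lambda$. For each $\lambda>0$, a range which includes correspondence analysis, it is infinite for every $K$. On the logarithmic scale ($\lambda=0$) the bound holds row by row. Thus every family of strictly positive distributions on a finite set with monotone likelihood ratio is uniformly within $O(K^{-3})$ of a $K$-parameter exponential family, and within $3/2$ of a one-parameter one. On that scale the assumption cannot be weakened to stochastic ordering of rows and columns. Consequences for goodness of fit and sufficiency are derived.
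\end{abstract}
\end{frontmatter}

\section{Introduction}
The RC($K$) association model of \citet{G79,G81} requires the matrix of local log-odds ratios (LORs) of a two-way table to have rank at most $K$. \citet{KP94} replaced the logarithm with a scale derived from a divergence measure, and \citet{BF02} allowed other types of logit. \citet{FK19} combined the two extensions and showed that non negative interactions, such as those produced by monotone scores, imply positive association of various kinds.

These results go from the model to the association. The user of an RC model faces the opposite question: if two ordinal variables are positively associated, must a model of small rank describe them well, and on which scale? Counting parameters suggests a negative answer. The $I\times I$ tables with non negative local LORs, called totally positive of order two (TP$_2$), have $(I-1)^2$ free interactions, while an RC($K$) model has fewer than $2KI$.

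We show that the answer depends on the sign of the parameter $\lambda$ of the \citet{CR84} scale. If $\lambda\le0$, every strictly positive TP$_2$ table is within Kullback--Leibler (KL) divergence $C_\lambda K^{-3}$ of an RC($K$) model based on local logits, for all $K\ge2$, and this order is exact. The rank needed for a given accuracy is therefore bounded independently of the number of categories, the margins and the strength of the association. If $\lambda>0$, no bound of this kind exists, however large $K$ is.

The closest earlier result is due to \citet[Proposition 6]{HMRR20}. Applied to the logarithm of a TP$_2$ table, it gives a matrix of rank $3r+3$ with unweighted mean squared error at most $2V^2/r^3$, where $V$ is the sum of all the local LORs. They also show that this rate is exact. The exponent 3, and essentially the example we use for the lower bound, are theirs. However, $V$ is unbounded over TP$_2$ tables, and an unweighted error does not control the KL divergence when cell probabilities differ by many orders of magnitude. Our contribution is to obtain the same rate, in KL divergence, with no bound on $V$ or on the cell probabilities, and to determine the power scales on which this is possible.

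The rows of a TP$_2$ table form a family with monotone likelihood ratio, the classical generalization of one-parameter exponential families \citep{KR56}. On the logarithmic scale our result says that every such finite family of positive distributions is uniformly close to an exponential family of small dimension. This may be compared with \citet{BS91}, who approximate a density by exponential families under smoothness conditions on its logarithm. Here monotonicity is the only shape assumption.

Section 2 sets the notation and Section 3 states the results. Section 4 describes a TP$_2$ table in coordinates defined by its conditional quantiles, and Section 5 uses them to construct the approximating model. Section 6 gives statistical applications. The lower bounds are proved in the Appendix.

\section{Preliminaries}
Let $\pi=(\pi_{ij})$ be an $I_1\times I_2$ table of probabilities, with margins $\pi_{i+}$, $\pi_{+j}$ and conditional probabilities $p_{ij}=\pi_{ij}/\pi_{i+}$. All tables in this paper have strictly positive entries. The table is TP$_2$ if $p_{i+1,j}/p_{ij}$ is non decreasing in $j$ for each $i<I_1$, that is, if all local LORs are non negative.

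\subsection{Scaled interactions and association models}
Put $F(u)=u^\lambda/\lambda$ for $\lambda\ne0$ and $F(u)=\log u$ for $\lambda=0$. For a table $\tau$ let $\varrho_{ij}=\tau_{ij}/(\tau_{i+}\tau_{+j})$. Its interactions of type LL \citep{FK19} are
$$
\gamma_{ij}=F(\varrho_{i+1,j+1})-F(\varrho_{i+1,j})-F(\varrho_{i,j+1})+F(\varrho_{ij}).
$$
We write $\tau\in\RC_\lambda(K)$ if the matrix $(\gamma_{ij})$ has rank at most $K$. The case $\lambda=0$ is Goodman's model and $\lambda=1$ is the model of correspondence analysis.

Rescaling the rows and columns of $\tau$ adds row and column effects to $(\log\tau_{ij})$, and preserves the rank of $(\tau_{ij}^\lambda)$. This gives two facts which we use repeatedly.
\begin{itemize}
\item If $\tau$ is a row and column rescaling of a positive matrix $(q_{ij})$ such that $(F(q_{ij}))$ has rank at most $K$, then $\tau\in\RC_\lambda(K)$.
\item If $\tau\in\RC_\lambda(K)$ and $c>0$, then $(F(c\tau_{ij}))$ has rank at most $K+2$.
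\end{itemize}
A function of two variables is said to have rank at most $K$ if it is a sum of $K$ products of functions of one variable.

\subsection{Lack of fit}
With $\Phi(u)=e^u-1-u$, the KL divergence is
$$
D(\pi\|\tau)=\sum_{ij}\pi_{ij}\log\frac{\pi_{ij}}{\tau_{ij}}=\sum_{ij}\pi_{ij}\,\Phi\Big(\log\frac{\tau_{ij}}{\pi_{ij}}\Big).
$$
We write $D_i(\pi\|\tau)$ for the KL divergence between the conditional distributions in row $i$. When the row margins agree, $D=\sum_i\pi_{i+}D_i$.

\subsection{Embedding the rows in a continuous family}
Let $\pi$ be TP$_2$. Adjacent rows with the same conditional distribution may be merged and later given the same fit, so we assume that there are none. For $0<y<I_2$ put $p(i,y)=p_{i,\lceil y\rceil}$, and extend this to probability densities $p(x,\cdot)$, $x\in\R$, by
$$
p(x,y)\propto\begin{cases}
p(1,y)\,e^{(x-1)y}, & x\le1,\\
p(i,y)^{i+1-x}\,p(i+1,y)^{x-i}, & i\le x\le i+1,\quad 1\le i<I_1,\\
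p(I_1,y)\,e^{(x-I_1)y}, & x\ge I_1.
\end{cases}
$$
Let $Y$ have density $p(x,\cdot)$, with expectation $\E_x$. Let $g(x,y)$ be the right derivative of $\log p(x,y)$ in $x$. The function $g(x,\cdot)$ is non decreasing, is not almost everywhere constant, and has mean zero.

The survival function $S(x,y)=\int_y^{I_2}p(x,v)\,dv$ is therefore strictly increasing in $x$, from 0 to 1. It is smooth on each of finitely many rectangles, with non-vanishing partial derivatives for $0<y<I_2$, and
\begin{equation}\label{dS}
\partial_x\log S(x,y)=\E_x[g(x,Y)\mid Y>y].
\end{equation}
The right hand side is positive, non decreasing in $y$, and at least $g(x,y)$.

For a positive function $q(x,y)$, measurable in $y$, define
$$
\cD(x;q)=\int p\,\Phi\Big(\log\frac qp\Big)\,dy=\int\Big(p\log\frac pq-p+q\Big)\,dy .
$$
The next lemma takes us back from functions to tables.

\begin{lemma}\label{back}
Suppose that $\cD(i;q)\le\delta$ for $i=1,\dots,I_1$.
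\begin{enumerate}
\item[(a)] The table $\tau$ with row margins $\pi_{i+}$ and rows proportional to $q_{ij}=\exp\int_{j-1}^j\log q(i,y)\,dy$ satisfies $D_i(\pi\|\tau)\le\delta$ for every $i$.
\item[(b)] There are points $y_j\in(j-1,j)$ such that the table $\tau$ with row margins $\pi_{i+}$ and rows proportional to $q_{ij}=q(i,y_j)$ satisfies $D(\pi\|\tau)\le\delta$.
\end{enumerate}
If $F(q)$ has rank at most $K$, the table in (a) for $\lambda=0$, or the one in (b) for $\lambda\neq0$, belongs to $\RC_\lambda(K)$.
\end{lemma}
{\sc Proof}. Since $\log q_{i+}\le q_{i+}-1$, in both cases
$$
D_i(\pi\|\tau)\le\sum_jp_{ij}\,\Phi\big(\log(q_{ij}/p_{ij})\big).
$$
The inequality $\Phi(u)\ge|u|-1$ shows that $\log q(i,\cdot)$ is integrable, and (a) follows from Jensen's inequality. For (b), choose $y_j$ so that $\sum_i\pi_{ij}\Phi(\log(q(i,y_j)/p_{ij}))$ does not exceed its average over $(j-1,j)$. Integration and evaluation are linear, so they do not increase the rank. $\Box$

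\section{Approximation by RC association models}
\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] Let $\lambda\le0$. There is a constant $C_\lambda$ such that, for every TP$_2$ table $\pi$ of any size and every $K\ge2$, some $\tau\in\RC_\lambda(K)$ satisfies
$$
D(\pi\|\tau)\le C_\lambda K^{-3}.
$$
\item[(b)] Let $\lambda\le0$. There is $c_\lambda>0$ such that, for every $K\ge1$, some TP$_2$ table $\pi$ satisfies $D(\pi\|\tau)\ge c_\lambda K^{-3}$ for all $\tau\in\RC_\lambda(K)$.
\item[(c)] Let $\lambda>0$. For every $K\ge1$, the quantity $\inf_{\tau\in\RC_\lambda(K)}D(\pi\|\tau)$ is unbounded as $\pi$ ranges over the TP$_2$ tables.
\end{enumerate}
\end{theorem}
The models are invariant under permutations of the categories, so (a) also covers tables which are TP$_2$ in some unknown order. On the logarithmic scale more can be said.

\begin{theorem}\label{rows}
There is a universal constant $C_0$ such that, for every TP$_2$ table $\pi$ and every $K\ge1$, some $\tau\in\RC_0(K)$ satisfies
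$$
\max_iD_i(\pi\|\tau)\le C_0K^{-3}.
$$
For $K=1$ the bound may be taken to be $3/2$, with non decreasing row and column scores.
\end{theorem}
The conditional distributions of $\tau\in\RC_0(K)$ are proportional to $\exp(\beta_j+\sum_{k=1}^K\mu_{k,i}\nu_{k,j})$. They belong to a single $K$-parameter exponential family, whose sufficient statistics are the column scores.

\citet[Proposition 5]{FK19} show that non negative LL interactions, on any scale, make both the rows and the columns stochastically increasing. One may ask whether this weaker property would suffice in Theorem \ref{rows}. It would not.

\begin{proposition}\label{si}
For every $K\ge1$ and $I\ge K+3$ there is an $I\times I$ table $\pi$, with stochastically increasing rows and columns, such that
$$
D(\pi\|\tau)\ge\frac{\log(I+1)}{2(K+3)^2}-1\qquad\mbox{for all }\tau\in\RC_0(K).
$$
\end{proposition}
Below, $C$ denotes a constant which depends at most on $\lambda$ and may change from line to line. The constants produced by the proof are large, and we have not tried to optimize them.

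\section{Properties of totally positive tables}
\subsection{Quantile coordinates}
Fix a tail probability $0<\theta\le1/2$ and define $y_\theta(x)$ by $S(x,y_\theta(x))=\theta$. This is an increasing, piecewise smooth bijection from $\R$ onto $(0,I_2)$, with positive one-sided derivatives. Denote its inverse by $x_\theta(y)$. Put
\begin{align*}
a(x)&=\E_x[g(x,Y)\mid Y>y_\theta(x)]>0, & s(x)&=\int_0^xa(\xi)\,d\xi,\\
t(y)&=s(x_\theta(y)), & z(x,y)&=t(y)-s(x).
\end{align*}
Thus $s$ is a row score and $t$ a column score, and $z>0$ exactly when $y>y_\theta(x)$. Differentiating $S(x_\theta(y),y)=\theta$ and using (\ref{dS}) gives $\theta\,t'(y)=p(x_\theta(y),y)$ almost everywhere. Hence, for fixed $x$, the variable $Z=z(x,Y)$ has density
\begin{equation}\label{dens}
f(z)=\frac{\theta\,p(x,y)}{p(x_\theta(y),y)}=\theta\exp\int_{x_\theta(y)}^xg(\xi,y)\,d\xi .
\end{equation}
We compare $p$ with the function of rank one
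$$
T(x,y)=p(x_\theta(y),y)\,e^{-z(x,y)},
$$
which corresponds to $\theta e^{-z}$ in the coordinate $z$. By definition,
\begin{equation}\label{pT}
\log\frac{p(x,y)}{T(x,y)}=\int_{x_\theta(y)}^x\{g(\xi,y)-a(\xi)\}\,d\xi .
\end{equation}

\begin{lemma}\label{quant}
For all $x$ and $y$:
\begin{enumerate}
\item[(i)] $g(x,y)\le a(x)$ if $z\le0$, and $g(x,y)\ge-a(x)$ if $z\ge0$;
\item[(ii)] $S(x,y)\le\theta e^{-z}$;
\item[(iii)] $f(z)\le S(x,y)$ if $z\le0$;
\item[(iv)] $f(z)\le e^2\min(1,\theta e^{-z})$, and in particular $p\le e^2T$.
\end{enumerate}
Moreover, $s$ and $t$ are increasing bijections onto $\R$.
\end{lemma}
{\sc Proof}. The mean of $g$ above the quantile is $a$. Its mean below the quantile is $-\theta a/(1-\theta)\ge-a$. As $g$ is non decreasing in $y$, (i) follows.

By (\ref{dS}), $\partial_\xi\log S(\xi,y)$ is at least $a(\xi)$ when $\xi\le x_\theta(y)$, and at most $a(\xi)$ when $\xi\ge x_\theta(y)$. Integrating between $x_\theta(y)$ and $x$ gives (ii).

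Again by (\ref{dS}), the hazard $p/S$ is non increasing in $x$. If $z\le0$, then $x\ge x_\theta(y)$, so that $p(x,y)/S(x,y)\le p(x_\theta(y),y)/\theta$. This is (iii). Together with (ii), it gives (iv) for $z\le0$.

Now let $0\le z'\le z$ correspond to $y'\le y$, so that $x\le x_\theta(y')\le x_\theta(y)$. In (\ref{dens}), use $g(\xi,y)\ge g(\xi,y')$ on $[x,x_\theta(y')]$ and $g(\xi,y)\ge-a(\xi)$ on $[x_\theta(y'),x_\theta(y)]$. We obtain
$$
f(z)\le e^{z-z'}f(z').
$$
Since $f(0)=\theta$, this gives $f(z)\le\theta e^z\le e^2\theta e^{-z}$ for $0\le z\le1$. For $z\ge1$ it gives, with (ii),
$$
(1-e^{-1})f(z)\le\int_{z-1}^zf(z')\,dz'\le\theta e^{1-z}.
$$
This proves (iv).

Finally, $s$ and $t$ have the same range. If it were bounded above, the event $Z>0$, of probability $\theta$, would confine $Z$ to an arbitrarily short interval as $x\to\infty$, contrary to (iv). The event $Z<0$ excludes a lower bound in the same way. $\Box$

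The same construction applies to lower tails after reversing the order of both $x$ and $y$. We mark the two versions by $+$ and $-$, and omit the $+$ when no confusion can arise. Thus $y^-_\theta(x)$ is the lower $\theta$-quantile, and
$$
\partial_x\log T^+=a^+,\qquad \partial_x\log T^-=-a^-.
$$
At $\theta=1/2$ the two quantiles coincide and $z^-=-z^+$.

\subsection{The RC(1) model}\label{rc1}
We can now prove the last statement of Theorem \ref{rows}. Take $\theta=1/2$. By Lemma \ref{quant}(ii), applied to both tails, $P(|Z|>z)\le e^{-z}$ for $z\geq0$, so $\E_xZ^2\le2$. By (iii), applied to both tails, $f\le\max(S,1-S)$. As $S(x,Y)$ is uniformly distributed,
$$
\E_x\log f(Z)\le\int_0^1\log\max(u,1-u)\,du=\log2-1 .
$$
Let $q(x,y)=2p(x_\theta(y),y)(4\pi)^{-1/2}e^{-z^2/4}$, the density under which $Z$ is normal with mean 0 and variance 2; here $\pi=3.14\ldots$. Then
$$
\cD(x;q)\le\log2-1+\tfrac12\log(4\pi)+\tfrac12<\tfrac32 .
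$$
Apart from functions of $x$ alone and of $y$ alone, $\log q$ equals $s(x)t(y)/2$. The table of Lemma \ref{back}(a) is therefore in $\RC_0(1)$, with the monotone scores $\mu_i=s(i)/2$ and $\nu_j=\int_{j-1}^jt(y)\,dy$. These integrals are finite because $\E_xZ^2$ is.

\subsection{Decomposition into layers}
A single pair of scores cannot give an arbitrarily accurate fit, because the tails may move at a very different speed from the median. We therefore use all the levels
$$
\theta_\ell=\tfrac12(2/3)^\ell,\qquad\ell=0,1,\dots,
$$
and index the corresponding objects by $\ell$. Since $g$ is monotone, $a^\pm_\ell$ is non decreasing in $\ell$. Replace both tails of probability $\theta_\ell$ by exponential ones:
$$
p_\ell(x,y)=\begin{cases}
T^+_\ell(x,y), & y>y^+_\ell(x),\\
p(x,y), & y^-_\ell(x)\le y\le y^+_\ell(x),\\
T^-_\ell(x,y), & y<y^-_\ell(x).
\end{cases}
$$
Each new tail has mass $\int_0^\infty\theta_\ell e^{-z}dz=\theta_\ell$, so $p_\ell(x,\cdot)$ is a probability density. By (\ref{pT}), $p_\ell$ is continuous in $x$.

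\begin{lemma}\label{cap}
For every $L\ge0$ and every $x$, $\cD(x;p_L)\le4\theta_L$. Moreover, $p_L\le e^2T^\pm_\ell$ for $0\le\ell\le L$.
\end{lemma}
{\sc Proof}. On the upper tail, (\ref{pT}) and Lemma \ref{quant}(i) give $\log(p/T_L)\le2z_L$. By Lemma \ref{quant}(ii), $\E_x\max(Z_L,0)\le\theta_L$. The lower tail is symmetric, and the first claim follows.

For the second claim fix $y$. On the interval $x^+_L(y)\le x\le x^-_L(y)$ we have $p_L=p\le e^2T^+_\ell$. The derivative of $\log(p_L/T^+_\ell)$ in $x$ is $a^+_L-a^+_\ell\ge0$ to the left of this interval, and $-a^-_L-a^+_\ell<0$ to its right. Hence the bound holds for all $x$. The argument for $T^-_\ell$ is symmetric. $\Box$

Call a function $W$ on $\R^2$ {\it admissible} with constant $A$ if
$$
W(s,t)=\int_s^\infty h(\sigma,t)\,d\sigma ,
$$
where $h$ is measurable, $h(\sigma,t)=0$ for $t<\sigma-1$, and the total variation of $h(\sigma,\cdot)$ on $(-\infty,\sigma+d]$ is at most $A(1+d)$ for all $\sigma$ and all $d\ge0$. The next lemma shows that each layer between consecutive quantiles is admissible in its own coordinates, with a constant which does not depend on the table.

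\begin{lemma}\label{layers}
Let $\lambda\le0$. For every $L\ge0$,
\begin{equation}\label{dec}
F(p_L)=F(T^-_0)+\sum_{\ell=0}^L(T^+_\ell)^\lambda\,W^+_\ell+\sum_{\ell=1}^L(T^-_\ell)^\lambda\,W^-_\ell ,
\end{equation}
where $W^\pm_\ell$, as a function of $(s^\pm_\ell(x),t^\pm_\ell(y))$, is admissible with a constant depending only on $\lambda$.
\end{lemma}
{\sc Proof}. Let $\ell\ge1$. The difference $F(p_\ell)-F(p_{\ell-1})$ is the sum of a part supported on $y>y^+_{\ell-1}(x)$ and a part supported on $y<y^-_{\ell-1}(x)$. By symmetry it is enough to treat the first. We use the coordinates $s,t,z$ of level $\ell$ and put
$$
\Lambda=\{(x,y):y_{\ell-1}(x)<y\le y_\ell(x)\}.
$$
By Lemma \ref{quant}(i) at levels $\ell-1$ and $\ell$, we have $|g|\le a_\ell$ on $\Lambda$.

We first bound the width of $\Lambda$. If $(x,y)\in\Lambda$, then $(\xi,y)\in\Lambda$ for $x_\ell(y)\le\xi\le x$, and (\ref{dens}) gives $f(z)\ge\theta_\ell e^z$. For fixed $x$, the layer is an interval $z_*<z\le0$ of probability $\theta_\ell/2$. Thus $1-e^{z_*}\le1/2$, and so $-1<z\le0$ on $\Lambda$.

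Regard the following as functions of $(s,t)$:
$$
k=\Big(\frac g{a_\ell}-1\Big)1_\Lambda,\qquad
h=-k-\Big(1-\frac{a_{\ell-1}}{a_\ell}\Big)1\{y>y_{\ell-1}(x)\},
$$
and let
$$
u(s,t)=\int_{-\infty}^sk(\sigma,t)\,d\sigma,\qquad w(s,t)=\int_s^\infty h(\sigma,t)\,d\sigma .
$$
For $y>y_{\ell-1}(x)$, equation (\ref{pT}) at levels $\ell$ and $\ell-1$ gives $p_\ell=T_\ell e^u$ and $p_{\ell-1}=T_\ell e^{u-w}$. Elsewhere $w=0$. The part under study is therefore $T_\ell^\lambda W$, where
$$
W=e^{\lambda u}\,\frac{1-e^{-\lambda w}}{\lambda}\quad(\lambda<0),\qquad W=w\quad(\lambda=0).
$$

The function $k(\sigma,\cdot)$ vanishes outside $[\sigma-1,\sigma]$, takes values in $[-2,0]$ and is monotone on the layer, so its variation is at most 4. The function $h(\sigma,\cdot)$ vanishes to the left of $\sigma-1$, is at most 2, is non positive to the right of $\sigma$, and has variation at most 5. This settles the case $\lambda=0$.

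For $\lambda<0$, the same facts give $|u|\le2$ and $w\le2$. They also show that, on $[s-1,s+d]$, the variations of $u(s,\cdot)$ and $w(s,\cdot)$ are at most 4 and $5(1+d)$. Hence $e^{\lambda u}$, $e^{-\lambda w}$ and $W$ are bounded by $C$ and have variation at most $C(1+d)$ on that interval. Finally, $W(\cdot,t)$ is locally absolutely continuous, vanishes for $s>t+1$, and satisfies
$$
-\partial_sW=h\,e^{\lambda(u-w)}-\lambda kW
$$
almost everywhere. The right hand side vanishes for $t<s-1$ and is a sum of products of bounded functions with variation at most $C(1+d)$. Thus $W$ is admissible.

It remains to treat $F(p_0)-F(T^-_0)$. This vanishes for $z_0\le0$, while for $z_0>0$ we have $p_0=T^+_0$ and $T^-_0=T^+_0e^{2z_0}$. The argument above applies with $k=0$ and $h=-2\cdot1\{t>s\}$. $\Box$

\section{Construction of the approximating model}
\subsection{Meeting the rank constraint}
An admissible function is easy to approximate on a bounded square. The difficulty is that it extends along the whole diagonal, whose useful length grows with the strength of the association. We overcome this by letting distant stretches of the diagonal share the same scores. Coarse features are reused with a long period and fine ones with a short period. The splitting into coarse and fine features is based on the blending interpolation of \citet{Go71}, telescoped in the manner of \citet{Sm63}.

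\begin{lemma}\label{fold}
Let $W$ be admissible with constant $A$ and let $N\ge0$ be an integer. There is a measurable function $V$, of rank at most $257\cdot2^N$, such that
$$
V-W\le CA\,2^{-N/2}
$$
everywhere and, for all $s\in\R$ and $0<\theta\le1$,
$$
\int\{(V-W)(s,s+z)\}^2\min(1,\theta e^{-z})\,dz\le CA^2\theta^{1/8}2^{-3N}.
$$
Here $C$ is universal.
\end{lemma}
{\sc Proof}. We may assume that $A=1$. Write $z=t-s$ and, for fixed $s$ and $\theta$, let $\|\cdot\|$ be the $L^2$ norm in $z$ with weight $\min(1,\theta e^{-z})$.

{\it Step 1: splitting.} Let $s_m=2^{-m}\lfloor2^ms\rfloor$, and define $t_m$ similarly. Put
$$
H_0=W(s_0,t),\qquad H'_0=W(s,t_0)-W(s_0,t_0),
$$
and, for $1\le m\le N$,
\begin{align*}
H_m&=-\int_{s_{m-1}}^{s_m}\{h(\sigma,t)-h(\sigma,t_{m-1})\}\,d\sigma,\\
H'_m&=-\int_{s_m}^{s}\{h(\sigma,t_m)-h(\sigma,t_{m-1})\}\,d\sigma .
\end{align*}
With $R_m=-\int_{s_m}^s\{h(\sigma,t)-h(\sigma,t_m)\}\,d\sigma$, we have $W=H_0+H'_0+R_0$ and $R_{m-1}=H_m+H'_m+R_m$. Hence
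$$
W=\sum_{m=0}^N(H_m+H'_m)+R_N .
$$
Note that $H_m$ depends on $s$ only through $s_m$, and $H'_m$ depends on $t$ only through $t_m$.

Let $G(z)$ be any of $H_m$, $H'_m$, $R_m$ at $(s,s+z)$. Then $G(z)=0$ for $z<-2$ and, for $z,d\ge-2$,
$$
|G(z)|\le C2^{-m}(z+3)^2,\qquad\int_{-2}^d|G(z)|\,dz\le C4^{-m}(d+3)^3 .
$$
For $H_0$ and $H'_0$ this follows from $|h(\sigma,t)|\le1+\max(t-\sigma,0)$. In the other cases $\sigma$ ranges over a subinterval of $[s-1,s]$ of length at most $2^{-m}$. The integrand is bounded by the variation of $h(\sigma,\cdot)$ on the dyadic interval which contains $t$, of length $2^{1-m}$ (or $2^{-m}$ for $R_m$). Summing over these intervals gives both bounds. Consequently, for $b=1/8$ and for $b=3/8$,
\begin{equation}\label{Gb}
|G(z)|\le C2^{-m}e^{bz/2},\qquad\int G(z)^2e^{-bz}\,dz\le C2^{-3m}.
\end{equation}

{\it Step 2: reusing the scores.} Let $P_m=32(N-m+1)$ and define
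\begin{align*}
\tilde H_m(s,t)&=\sum_{j\in\mathbb Z}e^{jP_m/8}H_m(s+jP_m,t),\\
\tilde H'_m(s,t)&=\sum_{j\in\mathbb Z}e^{jP_m/8}H'_m(s,t-jP_m).
\end{align*}
For fixed $s$, the $j$th term of either series has the form $e^{jP_m/8}G(z-jP_m)$, with $G$ satisfying (\ref{Gb}). Take $b=1/8$ for $j<0$ and $b=3/8$ for $j>0$, and use $\min(1,\theta e^{-z})\le\theta^be^{-bz}$. We find that, for $j\ne0$, the $j$th term has
\begin{align*}
&\mbox{absolute value at most }\ C2^{-m}e^{-|j|P_m/16}(1+e^{3z/16}),\\
&\mbox{norm at most }\ C\theta^{1/16}2^{-3m/2}e^{-|j|P_m/16}.
\end{align*}
In particular both series converge absolutely. Shifting the index gives
$$
\tilde H_m(s+P_m,t)=e^{-P_m/8}\tilde H_m(s,t),\qquad
\tilde H'_m(s,t+P_m)=e^{P_m/8}\tilde H'_m(s,t).
$$
Since $\tilde H_m$ depends on $s$ only through $s_m$, its rank is at most $P_m2^m$. The same bound holds for $\tilde H'_m$. Thus $V_0=\sum_{m=0}^N(\tilde H_m+\tilde H'_m)$ has rank at most
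$$
64\sum_{m=0}^N(N-m+1)2^m\le256\cdot2^N .
$$
The difference $V_0-W$ consists of $-R_N$ and of the terms with $j\ne0$. Because $e^{-P_m/16}\le e^{-2(N-m)}$ and $e^2>2^{3/2}$, summing over $j$ and $m$, and applying (\ref{Gb}) with $b=1/8$ to $R_N$, gives
$$
|V_0-W|\le C2^{-N}(1+e^{3z/16}),\qquad\|V_0-W\|\le C\theta^{1/16}2^{-3N/2}.
$$

{\it Step 3: a one-sided bound.} Put $V=V_0-2^{-3N/2}e^{3z/8}$. The new term has rank one and squared norm $\frac{16}3\theta^{3/4}2^{-3N}$, so the required bound on the norm holds. With $v=e^{3z/16}$,
$$
V-W\le C2^{-N}(1+v)-2^{-3N/2}v^2\le C2^{-N}+\tfrac14C^2\,2^{-N/2}. \qquad\Box
$$

\subsection{Proof of the upper bounds}
We prove Theorem \ref{main}(a) and what remains of Theorem \ref{rows}. Let $\lambda\le0$ and let $N\ge1$ be an integer. Put
$$
L=6N,\qquad N_\ell=N-\lfloor\ell/48\rfloor\quad(0\le\ell\le L),
$$
so that $\theta_L\le2^{-3N}$ and $N_\ell\ge7N/8$. Apply Lemma \ref{fold} to each $W^\pm_\ell$, with $N_\ell$ in place of $N$, and call the result $V^\pm_\ell$. Let $M$ be the right hand side of (\ref{dec}) with each $W^\pm_\ell$ replaced by $V^\pm_\ell$. The function $F(T^-_0)$ has rank at most two, and multiplication by $(T^\pm_\ell)^\lambda$ preserves rank. Hence
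$$
\mbox{rank}(M)\le2+514\sum_{\ell=0}^L2^{N_\ell}\le B\,2^N
$$
for a universal constant $B$.

Consider the relative error
$$
r=p_L^{-\lambda}\{M-F(p_L)\}=\sum_{\ell,\pm}\Big(\frac{p_L}{T^\pm_\ell}\Big)^{-\lambda}(V^\pm_\ell-W^\pm_\ell).
$$
By Lemma \ref{cap} the coefficients lie in $(0,e^{-2\lambda}]$. The first bound of Lemma \ref{fold} therefore gives $r\le C(L+1)2^{-7N/16}$ everywhere. The second bound, with Lemma \ref{quant}(iv) and Minkowski's inequality, gives for every $x$
\begin{equation}\label{r2}
(\E_xr^2)^{1/2}\le C\sum_{\ell=0}^L\theta_\ell^{1/16}2^{-3N_\ell/2}
\le C2^{-3N/2}\sum_{\ell\ge0}\{(2/3)^{1/16}2^{1/32}\}^\ell\le C2^{-3N/2},
\end{equation}
because $(2/3)^2\cdot2<1$.

For $N\ge N^*$, where $N^*$ depends only on $\lambda$, we thus have $r\le1$ and $1+\lambda r\ge1/2$ everywhere. Define $\varepsilon=\lambda^{-1}\log(1+\lambda r)$, or $\varepsilon=r$ if $\lambda=0$, and put $q=p_Le^\varepsilon$. Then
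$$
F(q)=M,\qquad\varepsilon\le2,\qquad|\varepsilon|\le2|r| ,
$$
and
$$
\cD(x;q)=\cD(x;p_L)+\int\{p_L(e^\varepsilon-1)-p\,\varepsilon\}\,dy .
$$
Between the two quantiles of level $L$ we have $p_L=p$, and the integrand equals $p\,\Phi(\varepsilon)\le e^2p\,\varepsilon^2/2$. On the tails, which have mass $2\theta_L$ under both $p$ and $p_L$, it is at most $e^2p_L+p(1+\varepsilon^2)/2$. By Lemma \ref{cap} and (\ref{r2}),
$$
\cD(x;q)\le C\theta_L+C\,\E_xr^2\le C2^{-3N}\qquad\mbox{for every }x .
$$
If $K\ge B2^{N^*}$, take the largest $N$ with $B2^N\le K$. Lemma \ref{back} then gives Theorem \ref{main}(a) and, for $\lambda=0$, the row by row bound of Theorem \ref{rows}.

For the finitely many smaller values of $K$, a bound independent of the table is enough. When $\lambda=0$ it is given in Section \ref{rc1}. When $\lambda<0$ take
$$
q=\{(T^+_0)^\lambda+(T^-_0)^\lambda\}^{1/\lambda},
$$
for which $F(q)$ has rank at most two. Since $p_0=\min(T^+_0,T^-_0)$, we have $2^{1/\lambda}p_0\le q\le p_0$. Lemma \ref{cap} gives $\cD(x;q)\le2+|\lambda|^{-1}\log2$, and Lemma \ref{back} applies again. $\Box$

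\section{Applications}
The theorems bound the rank that a sample of given size can require, whatever the number of categories.

\begin{corollary}
Let $\lambda\le0$ and $K\ge2$.
\begin{enumerate}
\item[(a)] If a table of $n$ observations has positive counts and is TP$_2$, the deviance of $\RC_\lambda(K)$ is at most $2C_\lambda n/K^3$.
\item[(b)] A level $\alpha$ test of $\RC_\lambda(K)$, based on a multinomial sample of size $n$, has power at most $\alpha+\{C_\lambda n/(2K^3)\}^{1/2}$ against every TP$_2$ table.
\end{enumerate}
\end{corollary}
{\sc Proof}. The deviance is $2n\inf_\tau D(\hat\pi\|\tau)$, where $\hat\pi$ is the table of observed proportions, so (a) follows from Theorem \ref{main}(a). For (b), take $\tau$ from the same theorem. By Pinsker's inequality, the laws of the sample under $\pi$ and under $\tau$ are at total variation distance at most $\{nD(\pi\|\tau)/2\}^{1/2}$. $\Box$

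\begin{corollary}
Let $Y_1,\dots,Y_n$ be independent draws from an unknown member of a given finite family of strictly positive distributions on a finite set, with monotone likelihood ratio. For each $K\ge1$ there is a function $\nu$ with values in $\R^K$, depending only on the family and on $K$, with the following property. From $\sum_m\nu(Y_m)$ alone one can generate a sample whose law is within total variation distance $(2C_0n/K^3)^{1/2}$ of that of $(Y_1,\dots,Y_n)$, for every member of the family.
\end{corollary}
{\sc Proof}. Arrange the members as the rows of a TP$_2$ table, and let $\nu$ be the vector of column scores of the table $\tau$ in Theorem \ref{rows}. The sum is sufficient for the rows of $\tau$, so we may sample from their common conditional distribution given the sum. This reproduces the law of a sample from any row of $\tau$ exactly. Pinsker's inequality and the triangle inequality complete the proof. $\Box$

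Thus any number of column scores that is large relative to $n^{1/3}$ is asymptotically sufficient, uniformly over all such families.

Our results concern local logits. Whether analogous bounds hold for the global and continuation logits of \citet{FK19} is left open, as is the case $K=1$ when $\lambda<0$.

\section*{Appendix}
The three examples below prove parts (b) and (c) of Theorem \ref{main} and Proposition \ref{si}. All tables are $I\times I$, and $\varepsilon_{ij}=\log(\tau_{ij}/\pi_{ij})$.

\subsection*{The rate cannot be improved}
Let $\lambda\le0$, $I=2K+5$ and $\pi_{ij}=c^{-1}\exp\{\min(i,j)/I\}$, where $c$ is the normalizing constant. This table is TP$_2$ and $\pi_{ij}\ge1/(eI^2)$. Let $\tau\in\RC_\lambda(K)$. If some $|\varepsilon_{ij}|>1$, then $D(\pi\|\tau)\ge1/(e^2I^2)$ and there is nothing to prove. Otherwise
$$
\Phi(\varepsilon_{ij})\ge\varepsilon_{ij}^2/e,\qquad|F(c\tau_{ij})-F(c\pi_{ij})|\le e^{-\lambda}|\varepsilon_{ij}| .
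$$
Take adjacent differences along both rows and columns, an operation which multiplies the Frobenius norm by at most 4. It turns $(F(c\pi_{ij}))$ into a diagonal matrix of order $2K+4$ with diagonal entries at least $e^\lambda/I$. It turns $(F(c\tau_{ij}))$ into a matrix of rank at most $K+2$. By the Eckart--Young theorem,
$$
16e^{-2\lambda}\sum_{ij}\varepsilon_{ij}^2\ge(K+2)e^{2\lambda}/I^2 .
$$
Hence $D(\pi\|\tau)\ge e^{4\lambda-2}(K+2)/(16I^4)\ge c_\lambda K^{-3}$. $\Box$

\subsection*{Scales with $\lambda>0$}
Let $\tau\in\RC_\lambda(K)$, so that $(\tau_{ij}^\lambda)$ has rank at most $R=K+2$. Let $d$ be the $m$th largest diagonal entry of $\tau$, and consider $m$ indices with $\tau_{ii}\ge d$. Join two of them if $\max(\tau_{ij},\tau_{ji})\ge dR^{-1/\lambda}$.

A set of $R+1$ indices containing no edge would give a strictly diagonally dominant, hence non singular, submatrix of $(\tau_{ij}^\lambda)$. So there is no such set, and by Tur\'an's theorem the graph has at least $m^2/(2R)-m/2$ edges. Including the diagonal, at least $m^2/(2R)$ cells have probability at least $dR^{-1/\lambda}$. Therefore $d\le2R^{1+1/\lambda}/m^2$. Since $\log I!\ge I\log I-I$,
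$$
-\frac1I\sum_i\log\tau_{ii}\ge2\log I-2-\log(2R^{1+1/\lambda}).
$$
Now take $\pi_{ij}\propto\delta^{(i-j)^2}$ with $0<\delta<1$. This table is TP$_2$, and it even belongs to $\RC_0(1)$. Its diagonal entries are equal, so
$$
D(\pi\|\tau)\ge\sum_{ij}\pi_{ij}\log\pi_{ij}-\pi_{11}\sum_i\log\tau_{ii}.
$$
As $\delta\to0$, the first sum tends to $-\log I$ and $I\pi_{11}\to1$. It follows that
$$
\liminf_{\delta\to0}\ \inf_{\tau\in\RC_\lambda(K)}D(\pi\|\tau)\ge\log I-2-\log(2R^{1+1/\lambda}),
$$
which is unbounded in $I$. $\Box$

\subsection*{Stochastic ordering is not enough}
Let $\pi_{ij}=1/(2I^2)+1\{i=j\}/(2I)$. Its rows and its columns are stochastically increasing. Let $\tau\in\RC_0(K)$ and $m=K+3$. Since $\Phi(u)\ge|u|-1$,
$$
\sum_{ij}\pi_{ij}|\varepsilon_{ij}|\le D(\pi\|\tau)+1 .
$$
A uniformly chosen principal submatrix of order $m$ contains the cell $(i,j)$ with probability at most $2m^2\pi_{ij}$. Hence on some such submatrix
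$$
\sum|\varepsilon_{ij}|\le2m^2\{D(\pi\|\tau)+1\}.
$$
On the other hand, the matrix with entries
$$
\log(2I^2\tau_{ij})=1\{i=j\}\log(I+1)+\varepsilon_{ij}
$$
has rank at most $K+2$. The chosen submatrix is therefore singular and cannot be strictly diagonally dominant, which forces $\sum|\varepsilon_{ij}|\ge\log(I+1)$. Combining the two inequalities proves Proposition \ref{si}. $\Box$

\end{document}
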